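# Does Low Temperature Make Continuous Gibbs Distributions Harder to Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a discrete Gibbs distribution can require an amount of data that is exponential in the inverse temperature $\beta$. We show that smooth continuous models pay no such price. Given one sample in $\mathbb R^n$ from an $M$-dimensional family of energies, score matching recovers the Hessian of the energy at the sample with relative squared error $O\big(M/n+(M/(n\beta^2))^{1/3}\big)$. This rate is minimax optimal, and it does not grow as the temperature falls. No mixing, convexity or graph structure is assumed. With weights that vanish at the boundary, the result extends to Gibbs point processes with singular cores and infinite range. One configuration of $N$ particles determines the Lennard-Jones parameters to relative accuracy $O(N^{-1/2})$, uniformly down to zero temperature. For an unknown pair potential with $s\ge3$ derivatives, the number of particles needed for a fixed relative accuracy is of order $\beta^{1/(2s-2)}$, and we prove that this exponent is sharp.

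## 1 Introduction

Gibbs distributions describe dependent data through an energy function. Examples include Ising models, energy-based generative models and interacting particle systems. Often only one large sample is available, such as one network or one snapshot of a material. Maximum likelihood requires an intractable normalizing constant, so the usual estimators are pseudolikelihood and score matching [11].

For Ising models, learning from one sample is well understood. Chatterjee [7] estimated the temperature. Dagan, Daskalakis, Dikkala and Kandiros [9] estimated the interaction matrix in Frobenius norm, with a constant that is exponential in the interaction strength. An exponential cost cannot be avoided [18]: two spins with coupling $\beta$ look like two spins with coupling $2\beta$ until they are seen to disagree.

For continuous non-Gaussian models the right dependence on $\beta$ has been unclear, even with independent samples. The bounds of [20] are exponential in the interaction strength. The efficiency of score matching relative to maximum likelihood is governed by isoperimetric constants [13], which can also be exponential in $\beta$. For polynomial energies, [16] gives asymptotic bounds that are polynomial in the parameter size, and [21] gives finite-sample bounds. The latter work asks for information-theoretic lower bounds and for a treatment of energies beyond polynomials.

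The same question arises for point processes. Baddeley and Dereudre [3] observed that the standard estimators break down on nearly rigid patterns. They proposed an estimator based on integration by parts, following [1], and tested it on rigid Lennard-Jones samples. Their guarantees hold for a fixed model as the window grows. So do those for pseudolikelihood with infinite range [8] or with a nonparametric potential [2]. Weighted score matching for point processes [5, 6] has been analyzed with many independent realizations. To our knowledge, none of this work says how large a single sample must be as the temperature falls.

We answer this question for the recovery of local interactions. A cold system still vibrates, on the scale $\beta^{-1/2}$. On that scale every smooth Gibbs distribution is strongly log-concave, and the vibrations reveal the Hessian of the energy.

Our contributions are as follows. **(1)** We determine the worst-case minimax risk for learning the Hessian of a smooth energy from one sample, up to universal constants, and show that score matching attains it. **(2)** We extend the upper bound to Gibbs point processes, and obtain a root-$N$ rate for the Lennard-Jones model that is uniform in the temperature. **(3)** For nonparametric pair potentials we determine how the required number of particles grows with $\beta$, up to a logarithmic factor.

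## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### 2.1 Gibbs Distributions and Gibbs Point Processes

Let $\Omega\subset\mathbb R^n$ be a product of open intervals, possibly unbounded. The Gibbs distribution with energy $H\in C^2(\Omega)$ has density proportional to $e^{-H}$ on $\Omega$. We observe one draw $X$. Several independent draws form one draw in a higher dimension, so that case is included.

For point processes, let $W\subset\mathbb R^d$ be a bounded open window containing $N$ particles $x_1,\dots,x_N$. A boundary condition is a finite, possibly empty, list of fixed points $x_{N+1},x_{N+2},\dots$ outside $W$. Put $r_{ij}=|x_i-x_j|$. Given a measurable pair potential $\varphi:(0,\infty)\to\mathbb R\cup\{\infty\}$ and $\beta\ge1$, the particles have density

$$p(x_1,\dots,x_N)\propto\exp\Big(-\beta\sum_{i\le N,\ j>i}\varphi(r_{ij})\Big)\quad\text{on }W^N. \tag{1}$$

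We assume that the normalizing constant is finite and positive. We observe one configuration together with the boundary condition. If the number of particles is random, conditioning on it gives (1), whatever the activity.

### 2.2 Weighted Score Matching

Weights that vanish at the boundary remove the boundary terms from score matching [12, 22]. Cao, Meng, Ke and Zhou [5] applied this device to point processes. For each coordinate fix a $C^1$ function $\omega_i$ with values in $[0,1]$. It must be $L$-Lipschitz and tend to zero at the finite endpoints of the $i$-th interval. When $\Omega=\mathbb R^n$ we take $\omega_i\equiv1$ and $L=0$.

Let $D(x)=\operatorname{diag}(\omega_i(x_i))$. For $g\in C^2(\Omega)$ define

$$u_g=D\nabla g,\qquad v_g=D^2\nabla g,\qquad A_g=D\,\nabla^2g\,D.$$

The objective is

$$J(g)=\tfrac12|u_g(X)|^2-\operatorname{div}v_g(X). \tag{2}$$

Expanding the square gives

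$$J(g)=\tfrac12|u_{g-H}(X)|^2-\tfrac12|u_H(X)|^2+\xi(g),\qquad \xi(g):=(v_g\cdot\nabla H-\operatorname{div}v_g)(X). \tag{3}$$

The noise term $\xi$ is linear in $g$.

### 2.3 Strongly Log-concave Measures

We use the following standard fact [4]. Let $\pi\propto e^{-\Phi}$ on an open convex set, with $\nabla^2\Phi\succeq\mu I$ and $\mu>0$. Then every $1$-Lipschitz function $F$ satisfies

$$\operatorname{Var}_\pi F\le1/\mu,\qquad \pi(F-\mathbb E_\pi F\ge t)\le e^{-\mu t^2/2}\quad(t\ge0). \tag{4}$$

## 3 Score Matching for Smooth Gibbs Distributions

We first explain what can be learned at low temperature, and then give matching upper and lower bounds. In this section $c$ and $C$ are positive universal constants.

### 3.1 Failure of Global Recovery

Take two confining energies $\beta U_0$ and $\beta U_1$ on $\mathbb R$. Suppose they agree on $[-1,1]$ and exceed their minimum by at least $\beta$ outside it. Unless the number of draws is exponential in $\beta$, with high probability they all fall in $[-1,1]$. So the energy far from the data cannot be learned.

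We therefore estimate the Hessian at the observed configuration. Its off-diagonal entries are the interactions between the variables. For a Gaussian it is the precision matrix, and for a particle system it determines the pair forces when $d\ge2$ (Section 4).

### 3.2 Local Recovery

Define two seminorms:

$$\|g\|_*=\sup_{x\in\Omega}\big(\|\nabla^2g(x)\|_{\rm op}+2L\|\nabla g(x)\|_\infty\big),\qquad \ell(g)=\sup_{x\ne x'}\frac{\|A_g(x)-A_g(x')\|_F}{|x-x'|}.$$

**Assumption 3.1.** $\|\nabla^2H\|_{\rm op}\le\beta$ on $\Omega$, and $L^2\le\beta$.

**Assumption 3.2.** The model class $\mathcal C\subset C^2(\Omega)$ lies in a union of at most $e^M$ affine spaces of dimension at most $M$, where $M\ge1$. All $g,g'\in\mathcal C$ satisfy $\|g-g'\|_*\le\beta$ and $\ell(g-g')\le\gamma$.

This covers linear families, sparse families, and finite nets of nonlinear families. Let $\hat H\in\mathcal C$ minimize $J$ up to an additive error $\beta$. If $\mathcal C$ is convex, this is a convex program with a quadratic objective.

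**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. Fix $g^\circ\in\mathcal C$, $\lambda\ge2\beta$ and $\eta\in(0,1)$, and suppose $m:=M+\log(1/\eta)\le n$. With probability at least $1-\eta$,*

$$|u_{\hat H-g^\circ}(X)|^2+\frac1\lambda\|A_{\hat H-g^\circ}(X)\|_F^2\le C\Big(|u_{g^\circ-H}(X)|^2+\lambda m+\frac{\gamma^2n}{\lambda^2}\Big). \tag{5}$$

*Moreover, if $H\in\mathcal C$, then*

$$\mathbb E\|A_{\hat H-H}(X)\|_F^2\le C\min\Big\{\beta^2n,\ \beta^2M+(\gamma^4n^2M)^{1/3}\Big\}. \tag{6}$$

The parameter $\lambda$ appears only in the analysis. The next theorem shows that every term of (6) is needed.

**Theorem 3.4.** *Let $1\le M\le n$ be integers, $\beta>0$ and $\gamma\ge0$. There is a class $\mathcal C$ on $\mathbb R^n$ that satisfies Assumption 3.2, and whose members satisfy Assumption 3.1, such that every matrix-valued estimator $\hat A$ obeys*

$$\max_{H\in\mathcal C}\mathbb E\|\hat A(X)-\nabla^2H(X)\|_F^2\ge c\min\Big\{\beta^2n,\ \beta^2M+(\gamma^4n^2M)^{1/3}\Big\}.$$

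Lowering the temperature multiplies all energies by a common factor, so $\gamma$ is proportional to $\beta$. Take $\gamma=\beta\ge1$ and divide by $\beta^2n$, the scale of $\|\nabla^2H\|_F^2$. The worst-case minimax relative risk is then of order

$$\frac Mn+\Big(\frac M{n\beta^2}\Big)^{1/3},$$

which is decreasing in $\beta$.

**Soft spins.** Let $H(x)=\frac12x^\top Qx+\sum_iV_i(x_i)$ on $\mathbb R^n$, with $Q$ symmetric and $\|Q\|_{\rm op}\le\beta/2$. The $V_i$ are known, satisfy $|V_i''|\le\beta/2$, and may have several deep wells. Differences of such energies are quadratic, so $\gamma=0$. If $Q$ lies in a known $M$-dimensional space, (6) gives $\mathbb E\|\hat Q-Q\|_F^2\le C\beta^2M$. Compared with the Ising bound of [9], the exponential factor disappears, and a bound on the operator norm replaces a bound on row sums.

## 4 Score Matching for Gibbs Point Processes

We now reduce model (1) to the setting of Section 3.

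### 4.1 Failure of Global Smoothness

Assumption 3.1 fails for (1). The potential may be singular at short range, and many particles may crowd together. We therefore differentiate only with respect to particles that avoid these problems.

Fix $r_0>0$, $\delta>0$, $K\ge1$, $B\ge1$ and a nonincreasing envelope $\kappa:\mathbb R\to[0,1]$. For $\psi\in C^3(r_0,\infty)$, let $\|\psi\|_\kappa$ be the least constant such that

$$|\psi^{(k)}(r)|\le\|\psi\|_\kappa\,\kappa(r)\qquad\text{for } r>r_0,\ k=1,2,3.$$

We assume $\|\varphi\|_\kappa\le B$. On $(0,r_0]$ the potential is arbitrary, and its range may be infinite.

Say that particle $i\le N$ has *margin* $t$ if the ball of radius $t$ around $x_i$ lies in $W$ and

$$r_{ij}>r_0+t\ \text{ for all }j\ne i,\qquad \sum_{j\ne i}\kappa(r_{ij}-t)\le K.$$

Here $j$ also ranges over the boundary points. A particle is *regular* if it has margin $2\delta$. This can be checked on the sample. Our loss is

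$$\operatorname{Err}(\psi,\varphi)=\frac1N\sum_{i\ne j\text{ regular}}\Big[(\psi''-\varphi'')^2(r_{ij})+(d-1)\frac{(\psi'-\varphi')^2(r_{ij})}{r_{ij}^2}\Big].$$

It measures the error in the stiffness of each pair and, when $d\ge2$, in its force. Since the physical potential is $\beta\varphi$, it is a relative error.

### 4.2 Weighted Score Matching on Cells

Put $T=2d+1$ and $\sigma=\delta/\sqrt d$. For $t=0,\dots,T-1$, take the grid of cubic cells of side $\sigma$, shifted by $(t\sigma/T)(1,\dots,1)$. Test functions supported on grid cells were also used in [3]. For each grid we proceed as follows.

1. Round every particle in $W$ to the center of its cell. Call a particle *mobile* if it has margin $\delta$ in the rounded configuration.
2. Give each coordinate of a mobile particle a weight that vanishes at the ends of its cell. The weight equals $1$ at distance at least $\sigma/(2T)$ from both ends, and is $L$-Lipschitz with $L=4T/\sigma$.
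3. For a candidate $\psi$, let $g_\psi=\beta\sum\psi(r_{ij})$, summed over the unordered pairs with at least one mobile member. Let $J_t(\psi)$ be the objective (2) for $g_\psi$ in the mobile coordinates, evaluated at the observed positions.

Let $\mathcal F\subset\{\|\psi\|_\kappa\le B\}$ lie in a union of at most $e^M$ affine spaces of dimension at most $M$, with $M\ge1$. The estimator $\hat\varphi\in\mathcal F$ minimizes $\sum_tJ_t$ up to an additive error $\beta$.

**Theorem 4.1.** *Suppose some $\varphi^\circ\in\mathcal F$ satisfies $|(\varphi^\circ)'-\varphi'|\le\alpha\kappa$ on $(r_0,\infty)$. For every $\lambda\ge\beta$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\operatorname{Err}(\hat\varphi,\varphi)\le C\Big(\frac{\lambda^2}{\beta^2}\cdot\frac{M+\log(1/\eta)}N+\frac1\lambda+\lambda\alpha^2\Big). \tag{7}$$

*The same bound without $\log(1/\eta)$ holds in expectation. The constant $C$ depends only on $d,r_0,\delta,K,B$. It does not depend on $\beta$, the window or the boundary condition.*

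## 5 Dependence on the Temperature

We apply Theorem 4.1 to parametric and nonparametric potentials.

### 5.1 Parametric Potentials

For the standard molecular potentials, most particles are regular at every temperature.

**Proposition 5.1.** *Suppose $a r^{-p}-a'r^{-q}\le\varphi(r)\le a'(r^{-p}+r^{-q})$ for all $r>0$, where $p>q>d$ and $a,a'>0$. Suppose $\kappa(r)\le r^{-b}$ for $r\ge1$, where $b>d$. Let $W$ be a cube of volume $N/\rho$ with no boundary points, and let $r_0+2\delta\le1$. For all $\beta\ge1$, the expected fraction of particles that are not regular is at most*

$$C\big((r_0+2\delta)^p+K^{-1}+N^{-1/(2d)}\big),$$

*where $C$ depends only on $a,a',p,q,b,d,\rho$.*

**Corollary 5.2.** *Let $d\in\{2,3\}$ and $\varphi_\theta(r)=\theta_1r^{-12}-\theta_2r^{-6}$, with $\theta$ in a known compact convex set $\Theta\subset(0,\infty)\times\mathbb R$. Let $W$ be a cube of volume $N/\rho$ with no boundary points. For every $\eta\in(0,1)$ there are $r_0,\delta,K$ and $C$, depending only on $\eta,\rho,\Theta$, such that for all $N$, all $\theta\in\Theta$ and all $\beta\ge1$,*

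$$\Pr\big(|\hat\theta-\theta|\le CN^{-1/2}\big)\ge1-\eta .$$

The corollary needs no information about the phase of the system.

### 5.2 Nonparametric Potentials

In (7), the only cost of a low temperature is that the model must approximate the force to accuracy of order $\beta^{-1/2}$.

For an integer $s\ge3$, let $\mathcal S_s$ be the class of potentials that are $C^s$ on $(r_0,\infty)$, vanish on $[1,\infty)$, and have derivatives of orders $1,\dots,s$ bounded by $1$ on $(r_0,\infty)$. For this class we take $\kappa=\mathbf 1_{(-\infty,2]}$.

**Corollary 5.3.** *Let $\varepsilon\in(0,1)$ and $\beta\ge1$. In each case below, a suitable convex class $\mathcal F$ gives $\mathbb E\operatorname{Err}(\hat\varphi,\varphi)\le\varepsilon$. The constants do not depend on $\beta$, $\varepsilon$, the window or the boundary condition.*

| Class of potentials | Sufficient $N$ |
|---|---|
| $\lVert\varphi\rVert_\kappa\le B$, in a known $M$-dimensional space | $C\varepsilon^{-3}M$ |
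| $\varphi'(r)=r^{-b}F(r_0/r)$ with $b>0$, where $F$ is analytic and bounded by $1$ on a fixed complex neighborhood of $[0,1]$, and $\kappa(r)=\max(1,r)^{-b}$ | $C\varepsilon^{-3}\log(2\beta/\varepsilon)$ |
| $\mathcal S_s$ | $C\varepsilon^{-3}(\beta/\varepsilon^2)^{1/(2s-2)}$ |

### 5.3 Optimality of the Temperature Exponent

The growth in the last row is necessary. A rough perturbation of the potential shifts the equilibrium positions, and these shifts can imitate thermal motion.

**Theorem 5.4.** *Let $d\ge1$, $s\ge3$, $r_0=0.005$, $\delta=10^{-4}$ and $K=4d+1$. There is $c=c(d,s)>0$ with the following property. For every even $N\ge2$ with $N^{2s-2}\log N\le c\beta$, there are a window and a boundary condition for which*

$$\inf_{\hat\varphi}\sup_{\varphi\in\mathcal S_s}\mathbb E\operatorname{Err}(\hat\varphi,\varphi)\ge c .$$

So for a small fixed $\varepsilon$ and large $\beta$, the worst-case number of particles needed for $\mathcal S_s$ lies between $c(\beta/\log\beta)^{1/(2s-2)}$ and $C\beta^{1/(2s-2)}$.

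## 6 Limitations

Our guarantees are local, as Section 3.1 shows they must be. They give parameter recovery when the observed Hessian identifies the parameter, as in Corollary 5.2. The estimator needs the scale $\beta$, and errors are relative to it. Optimization may be hard when the model class is not convex.

Particles pressed against a hard core are not regular, so jammed hard spheres are not covered uniformly in the pressure. Theorem 5.4 uses a designed window and boundary condition, and leaves a logarithmic gap. We have not optimized the powers of $\varepsilon$ in Corollary 5.3.

## 7 Conclusions

For smooth continuous Gibbs distributions, local interactions can be learned from one sample at a relative rate that does not deteriorate at low temperature. Score matching attains the optimal rate, and boundary weights carry the upper bound over to point processes. A dependence on temperature remains only through approximation error. It is absent for parametric potentials, at most logarithmic for the analytic class above, and polynomial with exponent $1/(2s-2)$ for potentials with $s$ derivatives.

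## A Proof of Results in Section 3

Suppose Assumption 3.1 holds and $\lambda\ge2\beta$. Let $Z$ be a standard Gaussian vector independent of $X$, and put $Y=X+\lambda^{-1/2}Z$. Given $Y$, the law of $X$ is proportional to $e^{-\Phi}$ on $\Omega$, where

$$\Phi(x)=H(x)+\tfrac\lambda2|x-Y|^2,\qquad \tfrac\lambda2I\preceq\nabla^2\Phi\preceq\tfrac{3\lambda}2I.$$

This conditioning is familiar from stochastic localization and proximal sampling [10, 15]. Here it plays the role that conditioning on subsets of spins plays in [9].

Write $\mathbb E_Y$ for the conditional expectation given $Y$, and define

$$\mathcal Dv=v\cdot\nabla\Phi-\operatorname{div}v,\qquad q(g)=\big(\mathbb E_Y|u_g(X)|^2\big)^{1/2}.$$

Since $\nabla\Phi(X)=\nabla H(X)-\sqrt\lambda Z$, we have

$$\xi(g)=\mathcal Dv_g(X)+\sqrt\lambda\,v_g(X)\cdot Z. \tag{8}$$

Differentiation shows that $u_g$ and $v_g$ are $\|g\|_*$-Lipschitz. The Jacobian of $v_g$ is $D^2\nabla^2g+\operatorname{diag}(2\omega_i'u_{g,i})$. It has the same characteristic polynomial as the symmetric matrix

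$$S_g=A_g+\operatorname{diag}(2\omega_i'u_{g,i}),\qquad\text{and}\qquad \|S_g\|_F\le\|A_g\|_F+2L|u_g|. \tag{9}$$

Indeed, the two matrices are conjugate when $D$ is invertible, and the general case follows by continuity in $D$.

The first lemma is a change of variables, of the kind used to study fluctuations of Coulomb gases [14].

**Lemma A.1.** *Let $v:\Omega\to\mathbb R^n$ be $C^1$. Suppose that for all $x\in\Omega$ we have $x+v(x)\in\Omega$ and $\|\nabla v(x)\|_{\rm op}\le\frac12$, and that $\nabla v(x)$ has real eigenvalues. Then*

$$\mathbb E_Y\exp\Big(-\mathcal Dv-\tfrac{3\lambda}4|v|^2-\operatorname{tr}\big((\nabla v)^2\big)\Big)\le1 .$$

*Proof.* The set $\Omega$ is convex, so $v$ is $\frac12$-Lipschitz and $x\mapsto x+v(x)$ is injective. Hence

$$\int_\Omega e^{-\Phi(x+v(x))}\det(I+\nabla v(x))\,dx\le\int_\Omega e^{-\Phi}.$$

Taylor's theorem gives $\Phi(x+v)\le\Phi(x)+v\cdot\nabla\Phi+\frac{3\lambda}4|v|^2$. For $|t|\le\frac12$ we have $\log(1+t)\ge t-t^2$, so $\log\det(I+\nabla v)\ge\operatorname{div}v-\operatorname{tr}((\nabla v)^2)$. Substituting both bounds proves the claim. ∎

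The second lemma is a weighted Cramér–Rao inequality.

**Lemma A.2.** *If $\|g\|_*<\infty$, then $\|\mathbb E_YA_g(X)\|_F\le3\sqrt\lambda\,q(g)$.*

*Proof.* For $b\in\mathbb R^n$ let $w(x)=D(x)b$. Each $\omega_i$ is at most $L$ times the distance to any finite endpoint. So Lemma A.1 applies to $tw$ for small $|t|$, and gives

$$\mathbb E_Ye^{-t\mathcal Dw}\le\exp\big(t^2(\tfrac{3\lambda}4+L^2)|b|^2\big).$$

Average over $\pm t$, use $\cosh z\ge1+z^2/2$, and let $t\to0$. Since $L^2\le\lambda/2$, we obtain $\mathbb E_Y(\mathcal Dw)^2\le\frac52\lambda|b|^2$.

For a Lipschitz $C^1$ function $F$, integration by parts in each coordinate gives $\mathbb E_Y[w\cdot\nabla F]=\mathbb E_Y[F\,\mathcal Dw]$. The boundary terms vanish at finite endpoints because of the weights, and at infinity because of the Gaussian tails. By Cauchy–Schwarz and maximization over unit $b$,

$$|\mathbb E_Y[D\nabla F]|^2\le\tfrac52\lambda\,\mathbb E_YF^2 .$$

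Apply this to $F=u_{g,i}$ and sum over $i$. The matrix with rows $D\nabla u_{g,i}$ is $A_g+\operatorname{diag}(\omega_i'u_{g,i})$. Therefore $\|\mathbb E_YA_g\|_F\le(\sqrt{5\lambda/2}+L)\,q(g)\le3\sqrt\lambda\,q(g)$. ∎

The next proposition is the main step. Uniformly over a linear space, it bounds both the noise and the Hessian in terms of the gradient at the single observed point.

**Proposition A.3.** *Let $\tau\ge1$. Let $\mathcal G\subset C^2(\Omega)$ be a linear space of dimension at most $\tau$ on which $\|\cdot\|_*$ and $\ell$ are finite. Put $E(g)=\lambda\tau+(n+\tau)\ell(g)^2/\lambda^2$. With probability at least $1-6e^{-\tau}$, every $g\in\mathcal G$ with $\|g\|_*\le\beta$ satisfies*

$$|\xi(g)|\le\tfrac18|u_g(X)|^2+CE(g),\qquad \|A_g(X)\|_F^2\le C\lambda\big(|u_g(X)|^2+E(g)\big). \tag{10}$$

*Proof.* Put $R=24\sqrt{\lambda\tau}$. Define a seminorm on $\mathcal G$, depending only on $Y$, by

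$$\nu(g)=\max\Big\{q(g),\ \frac R\beta\|g\|_*,\ \frac{\sqrt{n+\tau}}\lambda\,\ell(g)\Big\}.$$

If $\nu(g)=0$, then $u_g$ and $v_g$ vanish identically, so we may work modulo the kernel of $\nu$. Let $\mathcal B=\{\nu\le R\}$. Choose an $R/8$-net $\mathcal N\subset\mathcal B$ of size at most $17^\tau\le e^{3\tau}$. Steps 1 to 3 are conditional on $Y$.

*Step 1: the Hessian.* Let $\bar X=\mathbb E_YX$. By (4), $\mathbb E_Y|X-\bar X|^2\le2n/\lambda$. Again by (4), $|X-\bar X|\le C\sqrt{(n+\tau)/\lambda}$ except with probability $e^{-\tau}$. For every $g$,

$$\|A_g(X)-\mathbb E_YA_g\|_F\le\ell(g)\big(|X-\bar X|+\mathbb E_Y|X-\bar X|\big).$$

Together with Lemma A.2 this gives

$$\|A_g(X)\|_F\le C\sqrt\lambda\,\nu(g)\quad\text{for all }g\in\mathcal G. \tag{11}$$

*Step 2: the gradient.* For $g\in\mathcal N$, the function $|u_g|$ is $\beta$-Lipschitz. By (4), its mean is within $\beta\sqrt{2/\lambda}$ of $q(g)$. It is within $4\beta\sqrt{\tau/\lambda}$ of its mean except with probability $2e^{-4\tau}$. Since $\beta\le\lambda/2$, a union bound shows that, except with probability $2e^{-\tau}$,

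$$\big||u_g(X)|-q(g)\big|\le R/8\quad\text{for all }g\in\mathcal N.$$

Let $U=\sup_{g\in\mathcal B}|u_g(X)|$. Then $U\le9R/8+U/8$, so $U\le9R/7$. For $g\in\mathcal B$, comparison with a nearest net point gives

$$|u_g(X)|\ge q(g)-R/4-U/8\ge q(g)-R/2.$$

By homogeneity,

$$q(g)-\tfrac12\nu(g)\le|u_g(X)|\le\tfrac97\nu(g)\quad\text{for all }g\in\mathcal G. \tag{12}$$

*Step 3: the first term of (8).* For $g\in\mathcal N$, the fields $\pm v_g/\lambda$ have Jacobians of norm at most $\frac12$, with real eigenvalues by (9). Their $i$-th components are at most $\omega_i|\partial_ig|/\lambda$ in absolute value. Because $2L|\partial_ig|\le\beta$, this is at most a quarter of the distance from $x_i$ to any finite endpoint. So Lemma A.1 applies.

Markov's inequality and a union bound show that, except with probability $2e^{-\tau}$,

$$|\mathcal Dv_g(X)|\le\tfrac34|v_g(X)|^2+\lambda^{-1}\|S_g(X)\|_F^2+4\lambda\tau\quad\text{for all }g\in\mathcal N.$$

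By (9), (11), (12) and $|v_g|\le|u_g|$, the right side is at most $CR^2$. The map $g\mapsto\mathcal Dv_g(X)$ is linear. Its supremum in absolute value over $\mathcal B$ is therefore at most $8/7$ times that over $\mathcal N$. Thus $|\mathcal Dv_g(X)|\le CR\,\nu(g)$ for all $g\in\mathcal G$.

*Step 4: the second term of (8).* Now condition on $X$ instead. The vectors $v_g(X)$ form a subspace of dimension at most $\tau$, and $Z$ is independent of $X$. Except with probability $e^{-\tau}$, the projection of $Z$ onto this subspace has norm at most $3\sqrt\tau$. Combining this with (8), (12) and Step 3 gives

$$|\xi(g)|\le CR\,\nu(g)\quad\text{for all }g\in\mathcal G. \tag{13}$$

*Step 5: conclusion.* The failure probabilities sum to $6e^{-\tau}$. Let $\|g\|_*\le\beta$. If $\nu(g)=q(g)$, then (12) gives $\nu(g)\le2|u_g(X)|$. Otherwise the definition of $\nu$ gives $\nu(g)^2\le CE(g)$. In both cases

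$$\nu(g)^2\le4|u_g(X)|^2+CE(g).$$

Insert this into (11) and (13), using $CR\,\nu\le\nu^2/32+8C^2R^2$. This proves (10). ∎

### A.1 Proof of Theorem 3.3

The differences $g-g^\circ$ with $g\in\mathcal C$ lie in at most $e^M$ linear spaces. Each is spanned by such differences and has dimension at most $M+1$. Apply Proposition A.3 to each space with $\tau=2M+2+\log(1/\eta)\le4m$. With probability at least $1-\eta$, (10) holds for $\Delta=\hat H-g^\circ$.

Put $a=|u_{g^\circ-H}(X)|$. From $J(\hat H)\le J(g^\circ)+\beta$ and (3),

$$|u_{\hat H-H}(X)|^2\le a^2+2|\xi(\Delta)|+2\beta .$$

By the triangle inequality and the first part of (10),

$$|u_\Delta(X)|^2\le4a^2+4|\xi(\Delta)|+4\beta\le4a^2+\tfrac12|u_\Delta(X)|^2+CE(\Delta).$$

Rearranging and using the second part of (10), we get

$$|u_\Delta(X)|^2+\lambda^{-1}\|A_\Delta(X)\|_F^2\le C\big(a^2+E(\Delta)\big). \tag{14}$$

Since $\ell(\Delta)\le\gamma$ and $m\le n$, this proves (5).

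Now take $g^\circ=H$. We always have $\|A_\Delta\|_F^2\le\beta^2n$. So the bound $\|A_\Delta(X)\|_F^2\le C(\lambda^2m+\gamma^2n/\lambda)$ also holds when $m>n$. Integrating over $\eta$ gives $\mathbb E\|A_\Delta(X)\|_F^2\le C(\lambda^2M+\gamma^2n/\lambda)$. The choice $\lambda=\max\{2\beta,(\gamma^2n/M)^{1/3}\}$ proves (6). ∎

### A.2 Proof of Theorem 3.4

We use Assouad's method. Let $k=\lfloor n/M\rfloor$, and choose disjoint groups $G_1,\dots,G_M$ of $k$ coordinates each. For $\epsilon\in\{0,1\}^M$ put

$$H_\epsilon(x)=\tfrac\beta4|x|^2+\sum_{l=1}^M\epsilon_l\sum_{i\in G_l}f(x_i).$$

With a small constant $c_0$, we use one of two choices of $f$:

- $f(t)=c_0\beta k^{-1/2}t^2/2$.
- If $\gamma>0$, $f(t)=c_0\gamma_0h^3\cos(t/h)$, where $\gamma_0=\min\{\gamma,\beta^{3/2}k^{1/4}\}$ and $h=(k\gamma_0^2)^{-1/6}$.

In both cases $|f''|\le c_0\beta$ and $|f'''|\le\gamma$. The Hessians are diagonal, so the assumptions hold.

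Changing $\epsilon_l$ from $0$ to $1$ costs at most $Cc_0^2/k$ in Kullback–Leibler divergence for each coordinate of $G_l$. In the first case this is the formula for two Gaussians. In the second it follows from Hoeffding's lemma, because $\|f\|_\infty=c_0k^{-1/2}$. For small $c_0$, the two joint laws $P$ and $P'$ are therefore within $1/4$ in total variation.

Let $V=\sum_{i\in G_l}f''(X_i)^2$, so that $V\le k\|f''\|_\infty^2$. Under $P$ these coordinates are centered Gaussians, which gives $\mathbb E_PV\ge\frac12k\|f''\|_\infty^2$. At any point, the two squared errors on the diagonal entries in $G_l$ sum to at least $V/2$. So the two risks on these entries sum to at least

$$\tfrac12\int V\min(dP,dP')\ge\tfrac18k\|f''\|_\infty^2 .$$

Averaging over $\epsilon$ and summing over $l$ gives a risk of at least $Mk\|f''\|_\infty^2/16$. For the first choice of $f$ this is at least $c\beta^2M$. For the second it is at least $c\min\{(\gamma^4n^2M)^{1/3},\beta^2n\}$. Take whichever is larger. ∎

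## B Proof of Results in Section 4

### B.1 Proof of Theorem 4.1

Here constants may depend on $d,r_0,\delta,K,B$. The loss is always at most $C$, so we may assume $m:=M+\log(1/\eta)\le N$. We may also assume $\alpha\le2B$.

*Step 1: conditioning.* Fix a grid. Let $y_i$ be the rounded positions, with $y_j=x_j$ for boundary points. Cells have diameter $\delta$, so rounding changes each distance by at most $\delta$. In particular, every regular particle is mobile.

Condition on the cells of all particles and on the positions of those that are not mobile. The mobile coordinates then range over a box $\Omega$ of dimension $n\le dN$, and their cells lie in $W$. Their conditional density is proportional to $e^{-g_\varphi}$.

Put $\kappa_{ij}=\kappa(|y_i-y_j|-\delta)$. For every mobile $i$, throughout $\Omega$,

$$r_{ij}>r_0,\qquad\kappa(r_{ij})\le\kappa_{ij},\qquad\sum_{j\ne i}\kappa_{ij}\le K .$$

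*Step 2: smoothness.* For $|z|>r_0$, the derivatives of $z\mapsto\psi(|z|)$ of orders one to three are at most $C\|\psi\|_\kappa\kappa(|z|)$. Summing over rows gives

$$\|\nabla g_\psi\|_\infty+\|\nabla^2g_\psi\|_{\rm op}\le C\beta\|\psi\|_\kappa .$$

Now move each mobile particle $i$ by a distance $\epsilon_i$ within its cell, and set $\epsilon_j=0$ for all other points. An off-diagonal block $(i,j)$ of $\nabla^2g_\psi$ changes by at most $C\beta\|\psi\|_\kappa\kappa_{ij}(\epsilon_i+\epsilon_j)$. The diagonal block $(i,i)$ changes by at most the sum of these quantities over all $j\ne i$. By Cauchy–Schwarz, the squared Frobenius norm of the change is at most

$$C\beta^2\|\psi\|_\kappa^2\,K\sum_{i\text{ mobile}}\sum_{j\ne i}\kappa_{ij}(\epsilon_i^2+\epsilon_j^2)\le C\beta^2\|\psi\|_\kappa^2\sum_i\epsilon_i^2 .$$

Also $\|D(x)-D(x')\|_F\le L|x-x'|$. Hence

$$\|g_\psi\|_*+\ell(g_\psi)\le C\beta\|\psi\|_\kappa. \tag{15}$$

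*Step 3: the error bound.* Since $\beta\ge1$, there is a constant $C_0$ such that Assumption 3.1 holds with $C_0\beta$ in place of $\beta$, and $\|g_{\psi-\varphi^\circ}\|_*\le C_0\beta$ for all $\psi\in\mathcal F$.

Apply Proposition A.3 conditionally, with parameters $C_0\beta$, $2C_0\lambda$ and $\tau=2M+2+\log(T/\eta)$. Take a union bound over the grids and the affine spaces. With probability at least $1-\eta$, (10) holds for $g_{\hat\varphi-\varphi^\circ}$ in every grid.

Sum (3) and (10) over the grids. The derivation of (14) applies unchanged to these sums. In each grid, $|u_{g_{\varphi^\circ-\varphi}}|^2\le N(\beta\alpha K)^2$. Writing $A^{(t)}$ for the weighted Hessian of $g_{\hat\varphi-\varphi^\circ}$ in grid $t$ and using (15), we obtain

$$\sum_t\|A^{(t)}\|_F^2\le C\Big(\lambda\beta^2\alpha^2N+\lambda^2m+\frac{\beta^2N}\lambda\|\hat\varphi-\varphi^\circ\|_\kappa^2\Big).$$

*Step 4: removing the weights.* A real number lies at distance less than $\sigma/(2T)$ from a cell wall in at most one grid. A pair of particles has $2d<T$ coordinates. So for every pair of regular particles, some grid gives weight $1$ to all its coordinates.

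In that grid, the $(i,j)$ block of $A^{(t)}$ is $-\beta$ times the Hessian of $z\mapsto\psi(|z|)$ at $x_i-x_j$, where $\psi=\hat\varphi-\varphi^\circ$. This Hessian has the eigenvalue $\psi''(r_{ij})$ once and the eigenvalue $\psi'(r_{ij})/r_{ij}$ with multiplicity $d-1$. Therefore

$$\operatorname{Err}(\hat\varphi,\varphi^\circ)\le C\Big(\lambda\alpha^2+\frac{\lambda^2m}{\beta^2N}+\frac{\|\hat\varphi-\varphi^\circ\|_\kappa^2}\lambda\Big). \tag{16}$$

*Step 5: approximation.* Let $f=(\varphi^\circ-\varphi)'$. Then $|f|\le\alpha\kappa$ and $|f''|\le2B\kappa$. Since $\kappa$ is nonincreasing, Taylor's theorem on $[r,r+\sqrt\alpha]$ gives $|f'(r)|\le(2+B)\sqrt\alpha\,\kappa(r)$. Hence

$$\operatorname{Err}(\varphi^\circ,\varphi)\le C\alpha\le C(\lambda\alpha^2+1/\lambda).$$

Combining this with (16) and $\|\hat\varphi-\varphi^\circ\|_\kappa\le2B$ proves (7). Integration over $\eta$ gives the bound in expectation. ∎

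## C Proof of Results in Section 5

### C.1 Proof of Proposition 5.1

Let $U=\sum_{i<j}\varphi(r_{ij})$ and $\mathcal Z=|W|^{-N}\int_{W^N}e^{-\beta U}$. The Kullback–Leibler divergence of (1) from the uniform law is nonnegative, so $\beta\,\mathbb EU\le-\log\mathcal Z$.

Place $N$ balls on a lattice in $W$, with radius and mutual distances bounded below by a constant. Any configuration with one particle in each ball has $U\le CN$, because $p,q>d$. There are $N!$ assignments of particles to balls, so

$$\mathcal Z\ge N!\,(c/N)^Ne^{-C\beta N}\ge e^{-C'\beta N}.$$

Thus $\mathbb EU\le CN$ for all $\beta\ge1$.

For $p>q>d$, the potential $\frac a2r^{-p}-a'r^{-q}$ is stable: its sum over the pairs of any $N$ points is at least $-CN$ [17, Section 3.2]. It follows that

$$\mathbb E\sum_{i<j}r_{ij}^{-p}\le CN. \tag{17}$$

Partition $\mathbb R^d$ into cubes $Q$ of diameter $1$, and let $n_Q$ count the particles in $Q$. By (17), $\mathbb E\sum_Qn_Q^2\le CN$. We now bound the three ways in which a particle can fail to be regular.

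- By (17), the expected number of particles with a neighbor within $r_0+2\delta$ is at most $C(r_0+2\delta)^pN$.
- Since $b>d$, we have $\sum_{i\ne j}\kappa(r_{ij}-2\delta)\le\sum_{Q,Q'}n_Qn_{Q'}\kappa(\operatorname{dist}(Q,Q')-1)\le C\sum_Qn_Q^2$. So the expected number of particles that violate the bound $K$ is at most $CN/K$.
- Only $CN^{1-1/d}$ cubes come within distance $1$ of $\partial W$. By Cauchy–Schwarz, they contain at most $CN^{1-1/(2d)}$ particles in expectation. ∎

### C.2 Proof of Corollary 5.2

Take $\kappa(r)=\max(1,r)^{-7}$ and $\mathcal F=\{\varphi_\theta:\theta\in\Theta\}$. Since $\Theta$ is bounded, we may assume that $N$ exceeds any given constant. By Proposition 5.1 and Markov's inequality, we can fix $r_0,\delta,K$ so that at least half the particles are regular with probability at least $1-\eta/2$.

Split $W$ into at most $N/4$ cubes of bounded side. On this event, at least $N/4$ regular particles share a cube with another regular particle. The corresponding distances lie in a fixed interval $[r_0,C]$.

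At each $r>0$, the linear map $\theta\mapsto(\varphi_\theta'(r)/r,\ \varphi_\theta''(r))$ has determinant $-432r^{-22}\ne0$. Since $d\ge2$, we get

$$\operatorname{Err}(\varphi_{\hat\theta},\varphi_\theta)\ge c|\hat\theta-\theta|^2 .$$

Also $\|\varphi_{\hat\theta}-\varphi_\theta\|_\kappa\le C|\hat\theta-\theta|$. Apply (16) with $\varphi^\circ=\varphi_\theta$, $\alpha=0$, failure probability $\eta/2$ and $\lambda=C_1\beta$. This gives

$$c|\hat\theta-\theta|^2\le\frac{CC_1^2}N+\frac C{C_1}|\hat\theta-\theta|^2 .$$

For a large enough constant $C_1$, the last term can be absorbed into the left side. ∎

### C.3 Proof of Corollary 5.3

Take $\lambda=C_1\beta/\varepsilon$ in Theorem 4.1, with $C_1$ a large constant. The expected loss is at most $\varepsilon$ once $N\ge C\varepsilon^{-3}M$ and $\alpha\le c\varepsilon\beta^{-1/2}$. In each case, $\mathcal F$ is the ball $\{\|\psi\|_\kappa\le B\}$ in a linear space, for a large enough constant $B$.

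In the first case, $\alpha=0$.

In the second case, Bernstein's approximation theorem and Cauchy's estimates give a polynomial $P$ of degree less than $M$ that approximates $F$ on $[0,1]$, together with two derivatives, within $Ce^{-cM}$. The choice $(\varphi^\circ)'(r)=r^{-b}P(r_0/r)$ has $\|\varphi^\circ\|_\kappa\le C$ and $\alpha\le Ce^{-cM}$. So $M=O(\log(2\beta/\varepsilon))$ suffices.

In the third case, use splines of degree $s+1$ with simple knots at a small spacing $h$. A local quasi-interpolant $\varphi^\circ$ vanishes on $[2,\infty)$ and satisfies $\|(\varphi^\circ-\varphi)^{(k)}\|_\infty\le Ch^{s-k}$ for $k\le3$ [19, Chapter 6]. Thus $\|\varphi^\circ\|_\kappa\le C$, $\alpha\le Ch^{s-1}$ and $M\le C/h$. So $M=O((\beta/\varepsilon^2)^{1/(2s-2)})$ suffices. ∎

### C.4 Proof of Theorem 5.4

Here constants depend only on $d$ and $s$. All potentials below are infinite on $(0,r_0]$.

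*Step 1: the window and the boundary condition.* Let $e_1,\dots,e_d$ be the standard basis. For $k\le N/2$, put $o_{2k-1}=10k\,e_1$ and $o_{2k}=(10k+0.8)e_1$. Let $W$ be the union of the balls of radius $0.002$ around the $o_i$. The hard core forces exactly one particle into each ball. Write its position as $o_i+y_i$, and call particles $2k-1$ and $2k$ partners.

For each $i\le N$ and $j\le d$, place two boundary points at $o_i+(-1)^ib_{ij}^\pm$, where

$$b_{ij}^\pm=(0.6\pm z_{ij})e_1\pm0.01\cdot\mathbf 1\{j>1\}\,e_j .$$

Choose the $z_{i1}$ equally spaced in $[0.02,0.03]$, and the remaining $z_{ij}$ equally spaced in $[0.04,0.05]$. The $2dN$ lengths $l_{ij}^\pm=|b_{ij}^\pm|$ lie in $[0.55,0.66]$. They are separated by at least $2h$, where $h=c_2/N\le0.001$ for a small constant $c_2$. The only points within distance $1$ of a particle are its partner and its own $2d$ boundary points.

*Step 2: the potentials.* Fix a potential $\varphi_0$ that is smooth with bounded derivatives on $(r_0,\infty)$. Let it equal $r^2/2$ on $[0.5,0.7]$, equal $3dr^2/4$ on $[0.75,0.85]$, and vanish on $[1,\infty)$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. For $\zeta\in\mathbb R^{dN}$ define

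$$\varphi_\zeta(r)=\varphi_0(r)+\sum_{i,j}\sum_\pm\pm\frac{\zeta_{ij}}2\big(r^2-(l_{ij}^\pm)^2\big)\,\chi\Big(\frac{r-l_{ij}^\pm}h\Big).$$

Call $\zeta$ admissible if $\|\zeta\|_\infty\le c_1h^{s-1}$, where $c_1$ is a small constant. In that case the $k$-th derivative of the perturbation is at most $Cc_1h^{s-k}$ for $k\le s$. So for a small constant $c_0$, we have $\theta\varphi_\zeta\in\mathcal S_s$ for $\theta\in\{c_0,2c_0\}$.

Let $\mathcal E$ be the event that $|y_i|\le h/2$ for all $i$. On $\mathcal E$ every particle is regular. The sum of $\varphi_\zeta$ over pairs is then exactly

$$\tfrac12y^\top Py+(\Gamma\zeta)\cdot y+\text{const}.$$

The linear terms coming from $\varphi_0$ cancel, since $\sum_{j,\pm}b_{ij}^\pm=1.2d\,e_1=\frac{3d}2\cdot0.8\,e_1$. The quadratic terms of the perturbation cancel between the two signs. So $P$ does not depend on $\zeta$, and its eigenvalues are $2d$ and $5d$.

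The matrix $\Gamma$ is block diagonal. Its $i$-th block has columns $-(-1)^i(b_{ij}^+-b_{ij}^-)$. Each block is triangular, with bounded entries and with diagonal entries of absolute value at least $0.02$. Hence $\|\Gamma^{-1}\|_{\rm op}\le C$.

*Step 3: Gaussian approximation.* Let $\zeta$ be admissible and $\theta\in\{c_0,2c_0\}$. On $\mathcal E$, the Gibbs density for $\theta\varphi_\zeta$ is proportional to the density of

$$G_{\theta,\zeta}=\mathcal N\big(-P^{-1}\Gamma\zeta,\ (\beta\theta P)^{-1}\big).$$

Under both laws, different partner pairs are independent. Let $w\in\mathbb R^{2d}$ be the displacement of one pair. Write its energy under either law as $\beta\theta V(w)$, with $V(0)=0$.

For small $c_1$ we have $dI\preceq\nabla^2V\preceq6dI$ and $|\nabla V(0)|\le Cc_1h^2$. Thus $V(w)\ge d|w|^2/4$ whenever $|w|\ge h/2$. Jensen's inequality on the ball $|w|\le\beta^{-1/2}$ gives $\int e^{-\beta\theta V}\ge c'\beta^{-d}$. It follows that both laws give $\mathcal E^c$ probability at most $CNe^{-c'\beta h^2}$.

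This is at most $0.01$ if the constant $c$ in the theorem is small enough. The two laws agree conditionally on $\mathcal E$, so they are within $0.01$ in total variation.

*Step 4: two indistinguishable hypotheses.* Under the null hypothesis the potential is $c_0\varphi_0$. Under the alternative it is $2c_0\varphi_\zeta$, with a random $\zeta$ chosen so that

$$\Gamma\zeta\sim\mathcal N\big(0,\ P/(2\beta c_0)\big).$$

The mixture of the laws $G_{2c_0,\zeta}$ is exactly $G_{c_0,0}$. Each $\zeta_{ij}$ is a centered Gaussian with variance at most $C/\beta$. Since $N^{2s-2}\log N\le c\beta$, the vector $\zeta$ is admissible with probability at least $0.99$. Condition the prior on admissibility. By Step 3, the laws $P_0$ and $P_1$ of the data under the two hypotheses are within $0.03$ in total variation.

At the distance between two partners, the second derivative of the potential is $\frac32dc_0$ under the null and $3dc_0$ under the alternative. There are $N$ ordered partner pairs. On $\mathcal E$, their contributions to the two losses therefore sum to at least $\frac12(\frac32dc_0)^2$, whatever the estimate. Since $\int_{\mathcal E}\min(dP_0,dP_1)\ge0.96$, the risk is at least $d^2c_0^2/2$ under one of the two hypotheses. ∎
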